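# Decentralized Players See Time Averages: Individual Rewards in the Exogenous Restless Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exogenous restless bandit of Liu, Liu and Zhao, several players share rested Markovian arms, so each player takes up an arm where another left it. We ask how the reward can be divided among them. At no cost in regret, a central scheduler can give two players equal time on every arm and yet different reward rates. We show that decentralized players cannot do this. If the arms are reversible, each player's expected reward is the one predicted by its time shares and the stationary means, up to a constant times one plus the system regret. This holds for every decentralized policy, however often the arms change hands. It determines the reward rates attainable with sublinear regret, and it shows that a fixed assignment remains optimal when the players' valuations differ slightly. For slowly varying two-state arms with spectral gap $\epsilon$, the reward that one miscoordinated slot can transfer has the exact order $\epsilon^{-2}$. Without reversibility, the result fails on an arm with three states.

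## I. Introduction

### A. The Rested MAB with a Single Player

In the multi-armed bandit (MAB) of Lai and Robbins [1], a player chooses repeatedly among arms with i.i.d. rewards. Anantharam, Varaiya and Walrand [2] replaced each arm by a *rested* Markov chain, which moves only when played. A finite-time analysis is given in [3].

This theory relies on a form of Wald's identity. Under any policy, the expected reward from an arm equals its stationary mean times the expected number of plays, up to a constant. Timing cannot help, because a player who walks away from a poor state meets it again on returning.

### B. Decentralized MAB with Shared Arms

Liu and Zhao [4] studied players who share i.i.d. arms without communicating. Their policy has logarithmic regret, and it is fair because the players rotate over the best arms. The subsequent literature is surveyed in [5].

Liu, Liu and Zhao [6], [7] introduced the *exogenous restless* model, in which the shared arms are rested Markov chains. An arm looks restless to one player because the others advance it. Their policy has logarithmic regret on reversible arms, and it also divides the time on the best arms equally.

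In this model, Wald's identity applies to the team but says nothing about an individual player, who can leave the poor states to somebody else. Suppose that there are two players, and that the two best arms have rewards in $\{1,3\}$ and repeat their last reward with probability $0.9$. Both have mean $2$. Let a scheduler give player 1 the arm whose last reward was larger, breaking ties at random, and give player 2 the other. The regret is bounded, and each player spends half the time on each arm. Yet player 1 earns $2.4$ per slot, more than the mean of any arm, and player 2 earns $1.6$.

Can decentralized players produce such a division, or does equal time force equal reward?

### C. Main Results

Call a slot *bad* unless the players occupy the best arms, one each. The regret is comparable to the expected number of bad slots.

Theorem 1 states that on a reversible arm, each player sees each state with its stationary frequency, up to an error linear in the number of bad slots. It holds even if the players know the model, share randomness, and pool all their observations after every bad slot. It has two consequences:

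- The reward rates attainable with sublinear regret are exactly those given by time sharing (Corollary 1).
- If the players value the states slightly differently, a fixed assignment is optimal among all decentralized policies up to $O(1)$, although a central scheduler can gain $\Theta(t)$ (Corollary 2).

Theorem 2 finds the order of the constant for a family that includes all positively correlated two-state arms. One might expect a bad slot to be worth one correlation time $1/\epsilon$. It is worth $\Theta(1/\epsilon^2)$.

Theorem 3 gives a nonreversible arm on which one player earns more than the best mean with no bad slot at all. Reversibility is a technical assumption in [6], but here it changes the answer.

To our knowledge, individual rewards under arbitrary policies have not been studied in this model. Applying the identity of [2] to each uninterrupted stay on an arm loses a constant per handoff. That bound is vacuous for policies that rotate every slot. Theorem 1 replaces the number of handoffs by the number of bad slots. In [8], [9], every player has a private copy of each chain, so the question does not arise. The work on coordination with and without collisions [10], [11], [12] concerns agreement on unknown means. The obstacle here is agreement on a moving state, and it persists when the means are known. Our title alludes to Wolff's theorem [13], whose lack-of-anticipation hypothesis is not available here.

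Limits on agreement from correlated observations are known for i.i.d. pairs [14], [15] and in the common learning of a fixed parameter [16], [17]. Those results do not cover observations whose schedule is chosen adaptively from the same trajectory. Our proof borrows four ideas:

- chains of indistinguishable executions [18], [19];
- the congestion bound for canonical paths [20];
- sliding a backtrack along a walk [21];
- shifting time by means of idle steps, as in Ornstein's coupling [22].

**Notation.** $\|\cdot\|$ is the supremum norm, $x^+=\max(x,0)$, and $\pi g=\sum_s\pi_sg(s)$. A *walk* of a transition matrix is a sequence of states in which every step has positive probability.

## II. Problem Formulation

There are $M\ge2$ players and $N>M$ arms. Arm $j$ has a finite set $\mathcal S_j$ of positive states, which are also its rewards. Its transition matrix $P_j$ is irreducible and aperiodic, with stationary distribution $\pi^j$ and mean $\mu_j$. Let $s_{\max}$ be the largest reward. For the analysis, we number the arms so that $\mu_1\ge\dots\ge\mu_N$, and we assume
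$$\Delta=\mu_M-\mu_{M+1}>0 .$$
Arms $1,\dots,M$ are the *best arms*.

In the exogenous model, arm $j$ is a *tape* $X^j_1,X^j_2,\dots$, which is a Markov chain with matrix $P_j$ and any initial law. The tapes are independent. Entry $X^j_n$ is read in the $n$th slot in which at least one player chooses arm $j$. A player alone on an arm receives its state. Colliding players either share the state or receive nothing, and our results cover both rules.

A slot is *clean* if each best arm is chosen by exactly one player, and *bad* otherwise. Let $B(t)$ be the expected number of bad slots among the first $t$.

Under a *decentralized policy*, each player chooses an arm from its own history, which consists of the states it has read and the collisions it has suffered. Our upper bounds allow the players three further advantages:

1. The policy may depend on the true model.
2. The players share a random seed, independent of the tapes.
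3. After every bad slot, all observations made so far are revealed to everyone.

The policies we construct use neither the second nor the third.

Let $R_k(t)$ be the reward of player $k$ up to time $t$. The regret is
$$r(t)=t\sum_{j\le M}\mu_j-\sum_{k}\mathbb E R_k(t).$$
By Lemma 1 in Appendix A, there is a constant $A$, independent of the policy, such that
$$\Delta B(t)-A\le r(t)\le 2Ms_{\max}B(t)+A. \tag{1}$$

For $j\le M$, let $T_{k,j,s}(t)$ count the clean slots up to $t$ in which player $k$ reads state $s$ on arm $j$, and let $T_{k,j}=\sum_sT_{k,j,s}$. The *bias* on arm $j$ is
$$V_j(t)=\sum_{k=1}^M\sum_{s\in\mathcal S_j}\big|\mathbb ET_{k,j,s}(t)-\pi^j_s\,\mathbb ET_{k,j}(t)\big|.$$
It controls the difference between the rewards and the values predicted by the time shares:
$$\sum_k\Big|\mathbb ER_k(t)-\sum_{j\le M}\mu_j\mathbb ET_{k,j}(t)\Big|\le s_{\max}\Big(\sum_{j\le M}V_j(t)+MB(t)\Big). \tag{2}$$

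## III. The Handshake Policy

Decentralized players can create bias. Two players who read an arm in consecutive slots see correlated states, and each can act as though the other saw the same thing.

Fix two best arms $j$ and $j'$, and call a state of arm $j$ *high* if it exceeds $\mu_j$. Players $3,\dots,M$ stay on the other best arms. Players 1 and 2 play $j'$ whenever they are not told to play $j$.

> **Handshake policy with $J$ frames and holding length $L\ge2$**
>
> Each frame proceeds as follows.
>
> 1. Player 1 plays $j$ for one slot. Then player 2 plays $j$ for one slot.
> 2. In the third slot, player 1 plays $j$ if the state it read on $j$ was high. Player 2 plays $j$ if the state it read on $j$ was not high.
> 3. If they do not collide, both keep their arms. If they collide, on either arm, player 2 takes $j$ from the next slot on.
> 4. The frame ends when $L+2$ entries of arm $j$ have been read in it.
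>
> After $J$ frames, player 2 stays on $j$.

Both players know when a frame ends. It lasts $L+3$ slots after a collision on $j'$, and $L+2$ slots otherwise. It contains one bad slot if exactly one of the two states in Step 1 is high, and none otherwise.

### A. A Handshake That Never Fails

Consider an arm with states $\{1,2,3\}$ and
$$P(3,3)=P(3,1)=\tfrac12,\qquad P(1,2)=P(2,3)=1. \tag{3}$$
Let two players exchange this arm and a second arm after every slot, with one exception: in the slot after state 2 is read, player 1 takes the arm (3). Player 1 also takes it in the first slot, when its state is 3.

We call this the *alternating policy*. It is decentralized. Whenever one player reads state 2, the other has read state 1 in the preceding slot, so both know exactly when the exception applies.

## IV. The Linear Bound on the Bias

**Theorem 1.** *Let $j\le M$. Assume that $P=P_j$ is reversible or, more generally, satisfies one of the following conditions:*

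- *(S) $P(x,y)>0$ implies $P(y,x)>0$;*
- *(D) $P(x,x)>0$ for all $x$.*

*Then there is a constant $C(P)$, depending only on $P$, such that for every decentralized policy and every $t$,*
$$V_j(t)\le C(P)\,\big(1+B(t)\big). \tag{4}$$
*If $P$ is reversible, one can take*
$$C(P)=c\,p^{-10}\big(\epsilon^{-1}\ln(2/\pi_{\min})\big)^7 .$$
*Here $c$ is absolute, $p$ is the smallest positive entry of $P$, $\pi_{\min}$ is the smallest stationary probability, and $\epsilon$ is the absolute spectral gap.*

*Proof.* The proof is in Appendix A. ∎

The constant does not depend on $M$, on $N$, or on the other arms. Appendix A also proves (4), with a larger constant, for the endogenous model of [6], in which passive arms move arbitrarily.

The theorem holds even though the players may have a great deal of information in common. Consider a random walk on a graph without 4-cycles. Two states that are two steps apart either coincide or determine the state between them. Two alternating players can therefore both reconstruct the trajectory, apart from its ends and its backtracks. The proof exploits their uncertainty about its timing. We move backtracks through the past until the latest steps have been pushed beyond the present. A policy with few bad slots can rarely react to any of these moves.

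For the corollaries, assume that every best arm satisfies (S) or (D). Let $\mathcal P$ be the convex hull of the vectors $(\mu_{\rho(1)},\dots,\mu_{\rho(M)})$, where $\rho$ ranges over the permutations of $\{1,\dots,M\}$.

**Corollary 1.** *There is a constant $C$ such that, for every decentralized policy and every $t$,*
$$\sum_k\Big|\mathbb ER_k(t)-\sum_{j\le M}\mu_j\mathbb ET_{k,j}(t)\Big|\le C\big(1+r(t)^+\big).$$
*If $r(t)=o(t)$, every limit point of $(\mathbb ER_k(t)/t)_{k\le M}$ lies in $\mathcal P$. Conversely, if the means are distinct, every convex combination of the vertices of $\mathcal P$ is attained with sublinear regret by a policy that depends only on its weights.*

In particular, with sublinear regret no player earns at a rate above $\mu_1$. A policy with logarithmic regret and time shares equal within $O(\log t)$ is fair within $O(\log t)$.

Now let player $k$ value a reward $s$ from arm $j$ at $s+\eta_{k,j}(s)$, and a share of it proportionally.

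**Corollary 2.** *There is $\eta_0>0$, depending only on $M$ and the arms, with the following property. If $|\eta_{k,j}(s)|\le\eta_0$ for all $k,j,s$, then no decentralized policy exceeds the expected total value of the best fixed assignment by more than a constant independent of $t$.*

*Proof.* Both corollaries are proved in Appendix B. ∎

It is stressed in [6] that regret in the exogenous model is measured against the optimal policy for the known model. By Corollary 2, this remains true for an open set of player-dependent valuations, provided that the comparison is with decentralized policies. It fails for centralized ones. In the example of Section I-B, let player 1 value rewards at $(1+\eta)s$. The scheduler then gains $0.4\eta$ per slot for every $\eta>0$. The linear dependence on $B(t)$ in (4) is essential for this corollary, and a bound such as $\sqrt{tB(t)}$ would not give it.

We next consider arms that are redrawn from $\pi$ with probability $\epsilon$ and otherwise keep their state:
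$$P(x,y)=(1-\epsilon)\mathbf 1\{x=y\}+\epsilon\pi_y,\qquad 0<\epsilon<1. \tag{5}$$
Every positively correlated two-state arm has this form.

**Theorem 2.** *Let a best arm $j$ have the form (5), and put $\kappa=\sum_s\pi_s(s-\mu_j)^+$.*

*(a) Every decentralized policy satisfies*
$$V_j(t)\le\frac2\epsilon+\frac{32}{\epsilon^2}B(t).$$

*(b) Suppose that $\epsilon\le\frac12$ and that arm $j$ starts from $\pi$. For every $J$ and every $t\ge3J/\epsilon$, the handshake policy with $L=\lceil1/\epsilon\rceil$ satisfies*
$$B(t)\le\frac{\epsilon J}2,\qquad s_{\max}V_j(t)\ge\sum_s(s-\mu_j)\,\mathbb ET_{1,j,s}(t)\ge\frac{\kappa J}{7\epsilon}.$$

*Proof.* The proof is in Appendix C. ∎

For a fixed $\pi$ on at least two states, the best coefficient of $B(t)$ is therefore $\Theta(\epsilon^{-2})$. Moving a constant reward per slot between the players requires a fraction of order $\epsilon^2$ of bad slots, and this fraction suffices.

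**Theorem 3.** *Let $M=2$ and $N=3$. Let arm 1 be the irreducible aperiodic chain (3), started in state 3. Let arms 2 and 3 have constant rewards $9/4$ and $1$. Then $\mu_1=\mu_2=9/4$, and the alternating policy satisfies $B(t)=0$ and*
$$\lim_{t\to\infty}\frac{\mathbb ER_1(t)}t=\frac94+\frac5{48}.$$

*Proof.* The proof is in Appendix D. ∎

Thus the hypothesis of Theorem 1 cannot be dropped. Three states is the minimum for such an example, since every irreducible two-state chain is reversible.

Some dependence on $p$ is also unavoidable. Mix (3) with the identity matrix, with weight $\delta$. The resulting chains satisfy (D) and have bounded mixing times as $\delta\to0$. For fixed $t$ and fixed local rules, $B(t)$ and $V_1(t)$ are continuous in $\delta$. Hence the best constant in (4) tends to infinity.

## V. Conclusion

On shared reversible arms, time shares determine individual rewards up to the order of the regret. Decentralized players can move reward among themselves through timing, but each unit moved costs the team a fixed positive amount. For slowly varying two-state arms, that cost has order $\epsilon^2$. On nonreversible arms it can be zero.

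We have not optimized the exponents in the general constant. We also leave open which chains outside (S) and (D) satisfy (4).

## Appendix A. Proof of Theorem 1

### 1) Regret and bad slots

The first lemma follows from the Wald identity of [2]. We include the argument for completeness.

**Lemma 1.** *Inequality (1) holds.*

*Proof.* Let $T_j$ be the number of entries of arm $j$ read by time $t$. Choose $\psi_j$ with $\psi_j(s)-P_j\psi_j(s)=s-\mu_j$. The event $\{T_j\ge n\}$ is determined by the seed, the other tapes and $X^j_1,\dots,X^j_{n-1}$. Hence
$$\mathbb E\sum_{n\le T_j}(X^j_n-\mu_j)=\mathbb E\sum_{n\le T_j}\big(\psi_j(X_n^j)-\psi_j(X^j_{n+1})\big),$$
which is at most $2\|\psi_j\|$ in absolute value. Put $A=2\sum_j\|\psi_j\|$.

In a bad slot, the means of the distinct arms played sum to at most $\sum_{j\le M}\mu_j-\Delta$. This gives the lower bound. For the upper bound, $\mathbb ET_j\ge t-B(t)$ for $j\le M$, and collisions destroy at most $Ms_{\max}$ per bad slot. ∎

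### 2) Changing one entry of the tape

Fix $j\le M$ and $t$, and drop the index $j$ from $X$, $P$ and $\pi$. Let $\tau_n$ be the slot in which entry $n$ is read, with $\tau_0=0$ and $\tau_n=\infty$ if it is never read. Let $K_n$ be the player who reads entry $n$ if this happens in a clean slot by time $t$. Otherwise let $K_n=0$.

Let $f_k(s)$ be the sign of $\mathbb ET_{k,j,s}(t)-\pi_s\mathbb ET_{k,j}(t)$. Put $g_k=(f_k-\pi f_k)/2$ and $g_0=0$. Then $\pi g_k=0$, $\|g_k\|\le1$, and
$$V_j(t)=2\sum_{n=1}^t\mathbb E\,g_{K_n}(X_n). \tag{6}$$

Call index $n$ *faulty* if $\tau_n>t$ or if one of the slots $\tau_{n-1}+1,\dots,\tau_n$ is bad. Arm $j$ is played in every clean slot, so $\tau_n=\tau_{n-1}+1$ whenever $n$ is not faulty.

Let $Z$ be the number of faulty indices in $\{1,\dots,t\}$. Those with $\tau_n\le t$ correspond to disjoint intervals, each containing a bad slot. Those with $\tau_n>t$ are as numerous as the slots up to $t$ in which arm $j$ is not played, and these slots are bad. Therefore
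$$\mathbb EZ\le2B(t). \tag{7}$$

From here until the end of Step 6, we condition on the seed and on all the other tapes. This does not change the law of $X$. Both $K_n$ and the faultiness of $n$ become functions of $X_1,\dots,X_{n-1}$.

Let $\mathcal E_{u,n}$ be the set of walks $(w_1,\dots,w_n)$ for which at least one of the indices $u,\dots,n$ is faulty. A union bound gives, for every $\ell\ge1$,
$$\sum_{n=\ell}^t\Pr(\mathcal E_{n-\ell+1,n})\le\ell\,\mathbb EZ. \tag{8}$$

**Lemma 2.** *Suppose that two walks $w,w'\notin\mathcal E_{u,n}$ differ only in entry $i$, where $u\le i\le n$. Then $K_n(w)=K_n(w')$.*

*Proof.* The two executions have the same actions up to and including slot $\tau_i$. In both, entries $i,\dots,n$ are read in consecutive clean slots. Entry $i$ is therefore seen by a single player $k$, and no observations are pooled during these slots.

Suppose that the actions agree through some slot $\tau$ with $\tau_i\le\tau<\tau_i+n-i$. Every player other than $k$ then has the same history in both executions, and so chooses the same arm in slot $\tau+1$. That slot is clean in both executions, so player $k$ chooses the one remaining best arm in both. By induction, the actions agree through slot $\tau_n$. ∎

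This is the only place where decentralization is used.

### 3) Separating the trajectory from its timing

Let $p$ be the smallest positive entry of $P$, and put $\beta=p^2/4$. Under (S), choose for each $x$ a state $\bar x$ with $P(x,\bar x)>0$. Under (D), put $\bar x=x$. In either case $P(x,\bar x)P(\bar x,x)\ge4\beta$. We can therefore write
$$P(x,y)P(y,z)=\beta\,\mathbf 1\{(y,z)=(\bar x,x)\}+(1-\beta)\,q(x;y,z), \tag{9}$$
where $q$ is a probability kernel with the same support as the left side.

The matrix
$$Q(x,z)=\sum_yq(x;y,z),\qquad\text{that is,}\qquad Q=\frac{P^2-\beta I}{1-\beta},$$
has stationary distribution $\pi$ and the same support as $P^2$. It is thus irreducible and aperiodic, and
$$d(\ell)=\max_x\sum_z|Q^\ell(x,z)-\pi_z|$$
decreases geometrically. Also $\|Q^\ell g_k\|\le d(\ell)$ for every $k$.

Fix $n\le t$. Put $b=\lfloor(n-1)/2\rfloor$ and $n_0=n-2b\in\{1,2\}$. Group the last $2b$ entries into pairs, numbered backwards, so that pair $i$ consists of entries $n-2i+1$ and $n-2i+2$. We generate the walk from two independent objects:

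- The *skeleton* consists of $X_1,\dots,X_{n_0}$ and an infinite sequence of two-step moves drawn successively from $q$, starting at $Y_0=X_{n_0}$. Let $Y_i$ be the state after $i$ moves.
- The *coins* $\xi=(\xi_1,\dots,\xi_b)$ are i.i.d. Bernoulli variables with mean $\beta$.

Fill the pairs in chronological order. If the current state is $x$ and the coin of the pair is 1, use the detour $(\bar x,x)$. If the coin is 0, use the next unused move of the skeleton. By (9), the resulting walk has the law of $(X_1,\dots,X_n)$.

Write $K(\xi)$ for the value of $K_n$ on this walk, and $\nu(\xi)$ for the number of zeros in $\xi$. The walk ends at $Y_{\nu(\xi)}$ and uses only the first $\nu(\xi)$ moves of the skeleton.

### 4) Redrawing the coins

**Lemma 3.** *Let $L\le b$, and obtain $\xi'$ from $\xi$ by redrawing coins $1,\dots,L$ independently. With the skeleton unchanged,*
$$\Pr\big(K(\xi')\ne K(\xi)\big)\le p^{-4}L^2\Pr(\mathcal E_{n-2L+1,n}).$$

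*Proof.* Write $\mathcal E=\mathcal E_{n-2L+1,n}$. Repeat the following $L$ times: replace coin 1 by a fresh coin, and move it to position $L$ by $L-1$ swaps of adjacent coins. These $L^2$ operations redraw the first $L$ coins. After each operation the coins are i.i.d. and independent of the skeleton, so the walk has its original law. It suffices to show that one operation changes $K$ with probability at most $p^{-4}\Pr(\mathcal E)$.

A swap of unequal coins exchanges segments of the forms $(x,\bar x,x,y,z)$ and $(x,y,z,\bar z,z)$, and leaves the rest of the walk unchanged. A change of coin 1 exchanges final segments of the forms $(x,y,z)$ and $(x,\bar x,x)$. Each exchange can be carried out one entry at a time, passing only through walks. Under (S), use
$$(x,\bar x,x,y,z)\to(x,y,x,y,z)\to(x,y,z,y,z)\to(x,y,z,\bar z,z),$$
$$(x,y,z)\to(x,y,x)\to(x,\bar x,x).$$
Under (D), use
$$(x,x,x,y,z)\to(x,x,y,y,z)\to(x,y,y,y,z)\to(x,y,y,z,z)\to(x,y,z,z,z),$$
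$$(x,y,z)\to(x,y,y)\to(x,x,y)\to(x,x,x).$$

For a given operation, the altered entries lie in a fixed set $G$ of at most three consecutive positions among the last $2L$. If $K$ changes, Lemma 2 shows that some walk in $\mathcal E$ agrees with the current walk outside $G$. Call this event $\mathcal E'$.

The event $\mathcal E'$ depends only on the entries outside $G$. Given those entries, every filling of $G$ that yields a walk has conditional probability at least $p^4$. Indeed, this probability is a product of at most four positive transition probabilities, divided by a number at most 1. Hence $\Pr(\mathcal E)\ge p^4\Pr(\mathcal E')$. ∎

### 5) Pushing the last moves beyond the present

We now redraw the coins until the last $\ell$ moves of the original walk are no longer used. Forcing $\ell$ prescribed coins to equal 1 would cost a factor exponential in $\ell$. Waiting for a fluctuation in windows of growing length costs only a polynomial factor.

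**Lemma 4.** *For every $n\le t$ and $\ell\ge1$, one can construct from $\xi$ and fresh coins a vector $\xi^*$, possibly undefined, such that $\nu(\xi^*)\le\nu(\xi)-\ell$ whenever it is defined. The probabilities*
$$\gamma_{n,\ell}=\Pr\big(\xi^*\text{ is undefined or }K(\xi^*)\ne K(\xi)\big)$$
*satisfy, with an absolute constant $c_1$,*
$$\sum_{n=1}^t\gamma_{n,\ell}\le c_1p^{-10}\ell^6(1+\mathbb EZ).$$

*Proof.* By the Berry–Esseen theorem, there are absolute constants $a\ge4$ and $\theta>0$ such that
$$\Pr\big(\mathrm{Bin}(L,\beta)\ge\beta L+10\sqrt{\beta L}\big)\ge\theta\qquad\text{if }\beta\le\tfrac14\text{ and }\beta L\ge a. \tag{10}$$
Indeed, the threshold is at most 12 standard deviations above the mean, and the error of the normal approximation is $O((\beta L)^{-1/2})$.

Fix an integer $m$ with $(1-\theta)^m\le1/256$. For $h\ge1$, put
$$L_h=4^{h-1}\lceil a\ell^2/\beta\rceil,\qquad\sigma_h=\sqrt{\beta L_h}=2^{h-1}\sigma_1 .$$
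Then $\sigma_1\ge2\ell$. Let $h_n$ be the number of indices $h$ with $L_h\le b$.

*Construction.* Starting from $\xi$, perform stages $h=1,\dots,h_n$. Stage $h$ consists of $m$ successive attempts, each of which redraws coins $1,\dots,L_h$. An attempt succeeds if the resulting vector has at least $\ell$ more ones than $\xi$. All attempts are performed, and $\xi^*$ is the result of the first successful one, if there is one.

Let $F_h$ be the event that all attempts in stages $1,\dots,h$ fail. For $h\le0$, let $F_h$ be the sure event.

*Probability of failure.* Put $U_h=\sigma_h^{-1}\sum_{i\le L_h}(\xi_i-\beta)$. Given $\xi$, the attempts succeed independently. If $U_h\le9$, each attempt in stage $h$ succeeds with probability at least $\theta$, by (10) and $\ell\le\sigma_h$. Thus, for $h\le h_n$,
$$\Pr(F_h\mid\xi)\le\prod_{u=1}^h\Big(\mathbf 1\{U_u>9\}+\frac1{256}\Big). \tag{11}$$

For $H\subseteq\{1,\dots,h\}$, write $\sum_{u\in H}U_u=\sum_i\alpha_i(\xi_i-\beta)$. The coefficients satisfy $0\le\alpha_i\le2/\sigma_1\le1$ and
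$$\beta\sum_i\alpha_i^2=\sum_{u,v\in H}\frac{\beta\min(L_u,L_v)}{\sigma_u\sigma_v}=\sum_{u,v\in H}2^{-|u-v|}\le3|H|.$$
For $0\le\alpha\le1$ we have $\mathbb Ee^{\alpha(\xi_i-\beta)}\le e^{\beta(e^\alpha-1-\alpha)}\le e^{\beta\alpha^2}$. Markov's inequality now gives
$$\Pr(U_u>9\text{ for all }u\in H)\le e^{-6|H|}\le256^{-|H|}.$$
Expanding the product in (11) and taking expectations, we obtain
$$\Pr(F_h)\le128^{-h}. \tag{12}$$

*Probability that $K$ changes.* If $\xi^*$ is defined and $K(\xi^*)\ne K(\xi)$, then $K$ changes at some attempt no later than the first success. If this attempt is in stage $h$, then $F_{h-2}$ occurs.

For $h\ge3$, the event $F_{h-2}$ depends only on $\xi_1,\dots,\xi_{L_{h-2}}$ and the coins drawn in stages $1,\dots,h-2$. All these coins have been overwritten by the end of stage $h-1$. Hence $F_{h-2}$ is independent of the triple formed by the skeleton and the coin vectors before and after any given attempt in stage $h$. For $h\le2$ this independence is trivial. The triple has the law considered in Lemma 3, with $L=L_h$. By (12),
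$$\gamma_{n,\ell}\le128^{-h_n}+mp^{-4}\sum_{h=1}^{h_n}128^{2-h}L_h^2\Pr(\mathcal E_{n-2L_h+1,n}).$$

*Summation.* If $h_n=h$, then $n\le2L_{h+1}$. Using this and (8),
$$\begin{aligned}\sum_{n=1}^t\gamma_{n,\ell}&\le\sum_{h\ge0}2L_{h+1}128^{-h}+2mp^{-4}\,\mathbb EZ\sum_{h\ge1}128^{2-h}L_h^3\\&\le3L_1+512\,mp^{-4}L_1^3\,\mathbb EZ .\end{aligned}$$
Since $L_1\le8a\ell^2/p^2$, the lemma follows. ∎

### 6) Completing the proof

Fix $n$ and write $\nu=\nu(\xi)$. For any function $g$,
$$g(X_n)=g(Y_\nu)=Q^\nu g(Y_0)+\sum_{\ell\ge1}D_\ell(g),$$
where
$$D_\ell(g)=Q^{\ell-1}g(Y_{\nu-\ell+1})-Q^\ell g(Y_{\nu-\ell})\quad\text{for }\ell\le\nu,$$
and $D_\ell(g)=0$ for $\ell>\nu$. We have $|D_\ell(g_k)|\le2d(\ell-1)$.

Take $\xi^*$ from Lemma 4. Let $K^*=K(\xi^*)$ if $\xi^*$ is defined, and $K^*=0$ otherwise. Condition on all the coins, original and fresh, which are independent of the skeleton. If $\ell\le\nu$, condition also on the skeleton through its first $\nu-\ell$ moves. This determines $K^*$, while $D_\ell(g)$ has conditional mean zero for every fixed $g$. Hence $\mathbb ED_\ell(g_{K^*})=0$, and
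$$\big|\mathbb ED_\ell(g_{K(\xi)})\big|\le4d(\ell-1)\,\gamma_{n,\ell}.$$

The term $Q^\nu g(Y_0)$ contributes at most $\mathbb Ed(\nu)$, where $\nu\sim\mathrm{Bin}(b,1-\beta)$. Each $b$ arises from at most two values of $n$, and
$$\sum_{b\ge0}\Pr\big(\mathrm{Bin}(b,1-\beta)=\ell\big)=\frac1{1-\beta}.$$
The sum of these contributions over $n$ is therefore at most $3\sum_{\ell\ge0}d(\ell)$.

Sum over $n$ and $\ell$ using Lemma 4, and then average over the seed and the other tapes. By (6) and (7), inequality (4) holds with
$$C(P)=c_2\,p^{-10}\sum_{\ell\ge0}(\ell+1)^6d(\ell)<\infty, \tag{13}$$
where $c_2$ is absolute.

If $P$ is reversible, so is $Q$, and the nontrivial eigenvalues of $Q$ lie in $[-\frac13,1-\epsilon]$. The standard spectral bound gives
$$d(\ell)\le\min\big\{2,\ \pi_{\min}^{-1/2}e^{-2\epsilon\ell/3}\big\}.$$
Substituting this in (13) gives the stated constant. ∎

### 7) The endogenous model

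Suppose now that the state of an arm after a passive period is an arbitrary function of the earlier slots and of independent randomness. Condition on that randomness together with the seed. The arm can still be generated from a tape: when it is resumed in state $y$, discard entries until the next occurrence of $y$, and read that occurrence. The strong Markov property shows that this produces the correct law.

Call an index faulty if its entry is discarded, or is not read by time $t$, or if a bad slot occurs after the previous reading and no later than its own. Now $K_n$ and the faultiness of $n$ are functions of $X_1,\dots,X_n$, which is all that Steps 3–6 use. Lemma 2 holds with the same proof.

Each run of discarded entries of arm $j$ follows a different bad slot. Its expected length is at most a hitting-time constant $\Lambda(P)$. Thus (7) becomes $\mathbb EZ\le(2+\Lambda)B(t)$. Entries with index above $t$ that are read by time $t$ are no more numerous than the discarded ones, so they add at most $2\Lambda B(t)$ to (6). This proves (4) with a larger constant depending only on $P$. Lemma 1 and the corollaries are claimed only for the exogenous model.

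## Appendix B. Proofs of Corollaries 1 and 2

*Corollary 1.* The inequality follows from (1), (2) and (4). Every row and column of the matrix $(\mathbb ET_{k,j}(t))_{k,j\le M}$ sums to $t-B(t)$. If $r(t)=o(t)$, every limit point of this matrix divided by $t$ is therefore doubly stochastic. Birkhoff's theorem places the limiting reward rates in $\mathcal P$.

For the converse, fix weights $(w_\rho)$ and a sequence of permutations in which each $\rho$ has limiting frequency $w_\rho$. As in [6], alternate exploration and exploitation epochs. In the $i$th exploration epoch, the players cycle through all arms with distinct offsets, spending $i$ consecutive slots on each arm. Each player ranks the arms by its sample means from this epoch. The $i$th exploitation epoch has $i^2$ slots. In each of them, the players take the next permutation $\rho$ of the sequence, and player $k$ plays the arm it ranks in position $\rho(k)$.

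By the ergodic theorem, the probability that all rankings are correct tends to 1. Hence $B(t)=o(t)$ and
$$\frac{\mathbb ET_{k,j}(t)}t\to\sum_{\rho:\,\rho(k)=j}w_\rho .$$
Now (1) gives sublinear regret, and (2) and (4) give the required reward rates. ∎

*Corollary 2.* Put
$$C_0=\sum_{j\le M}C(P_j),\qquad\eta_0=\frac{\Delta}{2M+C_0},\qquad W=\max_\rho\sum_k\pi^{\rho(k)}\eta_{k,\rho(k)}.$$
By Birkhoff's theorem and the definition of the bias, the terms $\eta_{k,j}$ contribute at most $(t-B(t))W+\eta_0\sum_{j\le M}V_j(t)$ in clean slots. In bad slots they contribute at most $\eta_0MB(t)$.

Since $|W|\le\eta_0M$, inequalities (1) and (4) bound the expected total value by
$$t\Big(\sum_{j\le M}\mu_j+W\Big)+A+\eta_0C_0-\big(\Delta-\eta_0(2M+C_0)\big)B(t).$$
The last term vanishes. The fixed assignment that attains $W$ has expected total value $t(\sum_{j\le M}\mu_j+W)+O(1)$. ∎

## Appendix C. Proof of Theorem 2

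Put $\lambda=1-\epsilon$.

*Part (a).* We use (6)–(8) and Lemma 2, again conditioning on the seed and the other tapes. Generate the tape from $X_1$ and i.i.d. symbols $\omega_2,\omega_3,\dots$. A symbol is blank with probability $\lambda$ and equals $s$ with probability $\epsilon\pi_s$. Set $X_u=X_{u-1}$ if $\omega_u$ is blank, and $X_u=\omega_u$ otherwise. Then
$$g(X_n)=\lambda^{n-1}g(X_1)+\sum_{u=2}^n\lambda^{n-u}D'_u(g),\qquad D'_u(g)=g(X_u)-\lambda g(X_{u-1}).$$

Fix $2\le u\le n$. Let $\omega^\circ$ be $\omega$ with symbol $u$ made blank, and let $K^\circ$ be the resulting value of $K_n$. Given $X_1$ and all symbols except $\omega_u$, the value $K^\circ$ is determined, and every $D'_u(g_k)$ has mean zero. Since $|D'_u(g_k)|\le2$,
$$|\mathbb ED'_u(g_{K_n})|\le4\Pr(K_n\ne K^\circ). \tag{14}$$
For $u=n$ the right side is zero, because $K_n$ does not depend on $X_n$.

For $u\le v\le n$, let $A_v$ be the event that $\omega_u$ is not blank and $\omega_{u+1},\dots,\omega_v$ are blank. Let $\omega^{(v)}$ be $\omega$ with symbols $u$ and $v$ exchanged. If $K_n\ne K^\circ$, then $\omega_u$ is not blank. Let $v^*$ be the largest $v\le n$ for which $A_v$ occurs. In the list
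$$\omega=\omega^{(u)},\ \omega^{(u+1)},\ \dots,\ \omega^{(v^*)},\ \omega^\circ,$$
consecutive sequences generate walks of length $n$ that differ in at most one entry, whose index lies in $[u,n]$. By Lemma 2, one of these walks belongs to $\mathcal E=\mathcal E_{u,n}$.

We identify a sequence with its walk. By exchangeability,
$$\Pr\big(A_v,\ \omega^{(v)}\in\mathcal E\big)=\Pr\big(\text{the first nonblank position at or after }u\text{ is }v,\ \omega\in\mathcal E\big).$$
These probabilities sum over $v$ to at most $\Pr(\mathcal E)$. Also,
$$\Pr(\omega_u\text{ is not blank},\ \omega^\circ\in\mathcal E)=\epsilon\Pr(\mathcal E\mid\omega_u\text{ is blank})\le\frac\epsilon\lambda\Pr(\mathcal E).$$
Hence $\Pr(K_n\ne K^\circ)\le\Pr(\mathcal E_{u,n})/\lambda$. By (14) and (8),
$$\sum_{n=1}^t|\mathbb Eg_{K_n}(X_n)|\le\frac1\epsilon+4\,\mathbb EZ\sum_{\ell\ge1}(\ell+1)\lambda^{\ell-1}\le\frac1\epsilon+\frac8{\epsilon^2}\,\mathbb EZ.$$
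Averaging and applying (6) and (7) proves (a).

*Part (b).* A frame lasts at most $L+3\le3/\epsilon$ slots, so all $J$ frames end by time $t$. Each frame consumes exactly $L+2$ entries of the stationary tape. Its entries therefore have the law of $X_1,\dots,X_{L+2}$.

Let $\pi_+$ be the stationary probability of a high state. A frame contains a bad slot with probability $2\epsilon\pi_+(1-\pi_+)\le\epsilon/2$. This bounds $B(t)$.

In the clean slots of a frame, player 1 reads $X_1$. It also reads $X_3,\dots,X_{L+2}$ exactly when $X_1$ and $X_2$ are both high. Since $\mathbb EX_1=\mu_j$, its expected excess over the mean is
$$\sum_{i=1}^L\lambda^i\,\mathbb E\big[(X_2-\mu_j)\mathbf 1\{X_1,X_2\text{ high}\}\big]\ge\lambda\kappa\sum_{i=1}^L\lambda^i=\frac{\kappa\lambda^2(1-\lambda^L)}\epsilon\ge\frac\kappa{7\epsilon}.$$
The last step uses $\lambda\ge\frac12$ and $\lambda^L\le e^{-1}$. Summing over frames gives the lower bound $\kappa J/(7\epsilon)$. Finally,
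$$\sum_s(s-\mu_j)\mathbb ET_{1,j,s}(t)=\sum_ss\big(\mathbb ET_{1,j,s}(t)-\pi_s\mathbb ET_{1,j}(t)\big)\le s_{\max}V_j(t).\qquad∎$$

## Appendix D. Proof of Theorem 3

The stationary probabilities of states $1,2,3$ are $\frac14,\frac14,\frac12$, so $\mu_1=9/4$. By Section III-A, the players always agree on the assignment, and $B(t)=0$.

The tape of arm 1 consists of i.i.d. cycles. A cycle has $G$ copies of state 3, followed by state 1 and then state 2, where $\Pr(G=i)=2^{-i}$ for $i\ge1$. Its mean length is 4.

Player 1 reads the odd positions of each cycle. It therefore reads state 3 an expected $\mathbb E\lceil G/2\rceil=4/3$ times. It reads state 1 when $G$ is even, which has probability $1/3$, and state 2 otherwise. In all other slots it earns exactly $9/4$ from arm 2. Its expected excess over $9/4$ per cycle is
$$\frac34\cdot\frac43-\frac54\cdot\frac13-\frac14\cdot\frac23=\frac5{12}.$$
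The renewal–reward theorem gives the rate $\frac94+\frac5{48}$. ∎
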